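\documentclass{article}
\usepackage{fullpage,times,parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\oV}{\overline{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsf{VLWC}}

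\title{\textbf{The Quadratic Cost of Markov Equilibria:\\ Decentralized Multi-Agent RL with Linear Function Approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized linear function approximation lets many agents learn a Coarse Correlated Equilibrium (CCE) of a Markov Game without paying for the joint action space. However, the known sample complexities with the optimal $\eps^{-2}$ rate grow either polynomially in the number of actions $A$ or logarithmically in the number of states $S$. Under online access they also grow at least as the fourth power of the feature dimension $d$.

This paper gives a decentralized algorithm that finds a \emph{Markov} $\eps$-CCE of an $m$-player game with horizon $H$ in $\tO\big(m^2d^2H^6(m+\min\{d,\log A\})/\eps^2\big)$ episodes, for any state space. It needs only the completeness assumption under which Wang, Liu, Bai and Jin (2023) obtained $\tO(m^2d^4H^6A^5/\eps^2)$. We also prove that $\widetilde\Omega(d^2/\eps^2)$ episodes are necessary, even for tabular games with two actions per player and logarithmic $m$ and $H$. In particular, learning a Markov CCE online takes $\widetilde\Omega(S^2/\eps^2)$ episodes, although a number linear in $S$ is known to suffice for non-Markov CCEs.
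\end{abstract}

\section{Introduction}

In multi-agent reinforcement learning (MARL), the number of joint actions is exponential in the number of players. An algorithm that models joint actions inherits this growth, which is known as the \emph{curse of multiagency}. Decentralized algorithms avoid it by letting each player model only the value of her own actions. \citet{wang2023} and \citet{cui2023} showed that this remains possible in large state spaces when these marginal values are linear in $d$ known features.

The number of samples needed in this model has remained unclear. In a single-agent linear MDP it is polynomial in $d$ and the horizon $H$, whatever the numbers of states $S$ and actions $A$. For games, \citet{wang2023} pay a factor $A^5$, \citet{cui2023} have the rate $\eps^{-4}$, and \citet{dai2024} pay a factor $\log S$, which excludes infinite state spaces. \citet{fan2024} and \citet{dai2024} ask whether all three losses can be avoided at once. Even in tabular games, the best online bounds for Markov Coarse Correlated Equilibria (CCEs) scale as $S^2$, and \citet{wang2023} ask for a better dependence on $S$. We therefore study the following question:
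\begin{center}
\textbf{How does the cost of learning a Markov CCE depend on the size of the game\\ and on the dimension of the features?}
\end{center}
We show that the cost can be made independent of $S$ and $A$. Up to factors polynomial in $H$, $\log A$ and the number of players $m$, it is $\widetilde\Theta(d^2/\eps^2)$. Our results are as follows (see also Table~\ref{tab:rates}).

\begin{itemize}[leftmargin=1.5em,topsep=0pt,itemsep=0pt]
\item We give a decentralized, polynomial-time algorithm, \emph{V-Learning with Weighted Covers} (\alg). Under the assumption of \citet{wang2023}, it finds a Markov $\eps$-CCE in $\tO(m^2d^2H^6\kappa/\eps^2)$ episodes (Section~\ref{sec:upper}), where
\begin{equation}\label{eq:kappa}
\kappa:=\min\{\,m+\log_2A,\ \ m+d,\ \ \log_2(SA),\ \ dA\,\}.
\end{equation}
This improves each online upper bound in Table~\ref{tab:rates} without worsening any exponent. The inequality $\kappa\le m+d$ answers the question of \citet{fan2024} and \citet{dai2024}.

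\item We show that decentralized linearity forces a global structure. At each step, all next-state distributions that matter for the equilibrium are dominated by $2d^m$ times one fixed distribution (Proposition~\ref{prop:dominate}). Only the logarithm of this factor enters our bound.

\item We prove a lower bound of $\widetilde\Omega(d^2/\eps^2)$ episodes, which also holds for centralized algorithms (Section~\ref{sec:lower}). The hard games are tabular with $d=2S$, so the factor $S^2$ in the tabular bounds of \citet{wang2023} and \citet{cui2023} is optimal.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Result & Access & Sample complexity\\
\midrule
\citet{wang2023} & online & $m^2d^4H^6A^5\,\eps^{-2}$\\
\citet{cui2023} & online & $m^4d^4H^{10}\,\eps^{-4}$\\
\citet{dai2024} & online & $m^4d^5H^6\log S\cdot\eps^{-2}$\\
\citet{fan2024} & local simulator & $m^2d^2H^6\min\{\log S,\,dA\}\,\eps^{-2}$\\
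\midrule
Theorem~\ref{thm:upper} & online & $m^2d^2H^6\min\{m+\log A,\,m+d,\,\log(SA),\,dA\}\,\eps^{-2}$\\
Theorem~\ref{thm:lower} (lower bound) & online & $d^2\eps^{-2}$, with $A=2$ and $m,H=\cO(\log(1/\eps))$\\
\bottomrule
\end{tabular}
\caption{Learning an $\eps$-CCE with decentralized linear function approximation. Logarithmic factors are omitted, which for earlier work may include $\log A$. Online bounds count episodes, and \citet{fan2024} count simulator queries. We require completeness for the same policy class as \citet{wang2023}; the other works use classes determined by their algorithms.}
\label{tab:rates}
\end{table}

\subsection{Related work}

\paragraph{Decentralized MARL}
In tabular games, V-Learning finds a non-Markov $\eps$-CCE in $\tO(H^5SA/\eps^2)$ episodes \citep{jin2021,song2022}. \citet{daskalakis2023} obtained Markov CCEs at the rate $\eps^{-3}$, and \citet{wang2023} and \citet{cui2023} improved this to $\tO(H^6S^2A/\eps^2)$. With a generative model, $\tO(H^4S\sum_iA_i/\eps^2)$ samples suffice for a Markov CCE \citep{li2022}. The lower bound given there is linear in $S$. \citet{foster2023} prove hardness for a different output format, namely sparse mixtures of product policies.

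\paragraph{MARL with function approximation}
Table~\ref{tab:rates} lists the closest results. \citet{fan2024} also show that, with a generative model, a sample size proportional to $d\log S$ suffices. Theorem~\ref{thm:lower} rules this out online. More recently, \citet{gai2026} studied robust linear Markov Games. They assume linearity under all Markov policies and use a different online protocol, and their regret is polynomial in $A$.

\paragraph{Comparison with \citet{wang2023} and other sources of our techniques}
We take two ideas from \citet{wang2023}. One is backward induction on data from replayed policies. The other is the use of Follow-the-Perturbed-Leader \citep[see][]{hazan2020} to stay within mixtures of linear argmax policies. We replace their uniform exploration of actions, their separate value regression and, in the main case, their union bound over states.

Other ingredients also have precedents. Policy covers appear in \citet{agarwal2020}, and restarts after a failed coverage check in \citet{daskalakis2023} and \citet{fan2024}. Down-weighting uncertain samples is used by \citet{he2022}. The Gaussian smoothing identities are from \citet{abernethy2014}. Domination of all transitions by one distribution is called pushforward coverability and is known for low-rank MDPs \citep{amortila2024}; we derive a multi-player version using barycentric spanners \citep{awerbuch2008}. The information argument in our lower bound resembles the chain arguments of stochastic optimization \citep{arjevani2023}.

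\section{Preliminaries}

\paragraph{Markov Games}
A game has $m$ players, horizon $H$, a measurable state space $\cS$ of size $S\le\infty$, and finite action sets $\cA_i$. Let $A_i=|\cA_i|$ and $A=\max_iA_i\ge2$. Every episode starts at $s_1$. At step $h$ the players choose $\ba_h\in\prod_i\cA_i$, player $i$ receives a possibly random reward in $[0,1]$ with mean $r_{i,h}(s_h,\ba_h)$, and $s_{h+1}\sim\P_h(\cdot|s_h,\ba_h)$. We write $[\P_hV](s,\ba)=\E_{s'\sim\P_h(\cdot|s,\ba)}V(s')$. All functions of the state are taken to be measurable. The learner has \emph{online access}: it can only play whole episodes from $s_1$.

\paragraph{Coarse Correlated Equilibrium}
A Markov joint policy $\pi$ draws $\ba_h\sim\pi_h(\cdot|s_h)$ with fresh randomness at each step. The coordinates of $\ba_h$ may be correlated. Let $V_i^\pi$ be the expected total reward of player $i$. Let $V_i^{\pi_i',\pi_{-i}}$ be her expected total reward when she follows $\pi_i'$ and the others independently follow their marginal $\pi_{-i}$. We call $\pi$ a \emph{Markov $\eps$-CCE} if
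\[
\max_{i\in[m]}\ \sup_{\pi_i'}\ \big(V_i^{\pi_i',\pi_{-i}}-V_i^\pi\big)\le\eps.
\]

\subsection{Decentralized linear function approximation}

Player $i$ knows a feature map $\phi_i:\cS\times\cA_i\to\R^d$ with $\|\phi_i\|\le1$. Here $\|\cdot\|$ is the Euclidean norm, and $\|x\|_M^2=x^\top Mx$. For $w\in\R^d$, let $a_i^w(s)$ be the maximizer of $\phi_i(s,\cdot)^\top w$, with ties broken in a fixed order. For $\bw=(w_1,\dots,w_m)$, let $\ba^\bw(s)=(a_i^{w_i}(s))_{i\in[m]}$. These are the \emph{linear argmax policies}.

\begin{assumption}[Completeness for linear argmax policies]\label{asp:complete}
There is a known $B\ge H$ with the following property. For every $i$, $h$, $\bw$ and $V:\cS\to[0,H-h]$, some $\theta\in\R^d$ with $\|\theta\|\le B$ satisfies
\[
[r_{i,h}+\P_hV]\big(s,a,\ba^\bw_{-i}(s)\big)=\phi_i(s,a)^\top\theta\qquad\text{for all }(s,a)\in\cS\times\cA_i.
\]
\end{assumption}

Assumption~4 of \citet{wang2023} implies this with $B=H\sqrt d$ (see their Remark~1). By averaging the minimum-norm choices of $\theta$, the property extends to opponents who draw $\bw$ at random. The resulting vector always lies in
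\[
\Theta_i:=\{\theta:\ \|\theta\|\le B,\ \ 0\le\phi_i(s,a)^\top\theta\le H\text{ for all }(s,a)\}.
\]
Every tabular game satisfies the assumption with one-hot features, $d=SA$ and $B=H\sqrt d$.

\section{Decentralized MARL via weighted covers: algorithm and guarantee}\label{sec:upper}

\paragraph{Algorithm}
Given $\eps,\delta\in(0,1)$ and a sufficiently large absolute constant $c$, set
\begin{equation}\label{eq:params}
\begin{gathered}
R=\lceil200H^2/\eps\rceil,\qquad \lambda=\frac{H^2}{B^2R^2},\qquad J=\lceil4d\log_2(1+1/\lambda)\rceil,\qquad \iota=\log\frac{mdHBR}{\delta},\\
N=\lceil c\,dR^2\iota\rceil,\qquad \beta=\lceil c\,\kappa\iota\rceil,\qquad K=JR^2\beta,\qquad \sigma=JHR\sqrt\beta.
\end{gathered}
\end{equation}
For each pair $(i,h)$, \alg{} (Algorithm~\ref{alg:main}) keeps a matrix $\Lambda_{i,h}$ and a list $\cC_{i,h}$ of probes, called the \emph{cover}. A \emph{probe} is a pair $(\pi,\Gamma)$ of a Markov joint policy and a positive definite matrix. To run it, all players follow $\pi$ until they reach step $h$. Player $i$ then takes the first action $a$ that maximizes $\|\phi_i(s_h,a)\|_{\Gamma^{-1}}$, and records
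\begin{equation}\label{eq:probe}
\omega=\min\big\{1,\ R/\|\phi_i(s_h,a)\|_{\Gamma^{-1}}\big\},\qquad x=\omega\,\phi_i(s_h,a).
\end{equation}
The law of $(x,\omega)$ does not depend on what the opponents do at step $h$. The current matrices define the \emph{uncertainty} and the \emph{bonus}
\[
\rho_{i,h}(s)=\max_{a\in\cA_i}\|\phi_i(s,a)\|_{\Lambda_{i,h}^{-1}},\qquad G_{i,h}(s)=\frac HR\big(1+\rho_{i,h}(s)\big).
\]
Each iteration computes a policy by backward induction (Algorithm~\ref{alg:stage}) and tests whether the states it visits have small uncertainty. If they do, the policy is returned. Otherwise it is added to a cover.

\begin{algorithm}[t]
\small
\caption{V-Learning with Weighted Covers (\alg)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialize} $\cC_{i,h}\gets\emptyset$, $\Lambda_{i,h}\gets\lambda I$ and $\oV_{i,H+1}\gets0$ for all $(i,h)$.
\FOR{iteration $t=1,2,\dots$}
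\FOR{$h=H,\dots,1$}
\STATE $(\pi_h,\{\oV_{i,h}\}_i)\gets\textsc{Stage}_h(\{\oV_{i,h+1}\}_i)$.
\ENDFOR
\STATE Play $\pi$ for $N$ episodes. For all $(i,h)$, let $\widehat u_{i,h}$ be the average of $\min\{R,\rho_{i,h}(s_h)\}^2$.\label{line:test}
\STATE If $\widehat u_{i,h}\le4$ for all $(i,h)$, \textbf{return} $\pi$.
\STATE Take the first $(i,h)$ with $\widehat u_{i,h}>4$, and append the probe $(\pi,\Lambda_{i,h})$ to $\cC_{i,h}$.
\STATE Run this probe $N$ times to get $x_1,\dots,x_N$, and set $\Lambda_{i,h}\gets\Lambda_{i,h}+\frac1N\sum_lx_lx_l^\top$.\label{line:cov}
\STATE If $|\cC_{i,h}|=J$, \textbf{abort}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\small
\caption{$\textsc{Stage}_h(\{\oV_{i,h+1}\}_{i\in[m]})$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE \textbf{Initialize} $W_i^0\gets0\in\R^d$ for all $i$.
\FOR{$k=1,\dots,K$}
\STATE For all $i$, let $\mu_i^k(\cdot|s)$ be the law of $a_i^w(s)$, where $w=\Lambda_{i,h}^{-1/2}(W_i^{k-1}+\sigma Z)$ and $Z\sim\mathcal N(0,I)$.
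\FOR{$i=1,\dots,m$}
\STATE Draw $j$ uniformly from $[J]$, and set $g_i^k\gets0$.
\IF{$j\le|\cC_{i,h}|$}
\STATE Run probe $j$ of $\cC_{i,h}$ to get $(x,\omega)$. At step $h$, each opponent $i'$ independently plays $\mu_{i'}^k$.
\STATE Let $y$ be the step-$h$ reward of player $i$ plus $\oV_{i,h+1}(s_{h+1})$, and set $g_i^k\gets J\omega y\,\Lambda_{i,h}^{-1/2}x$.
\ENDIF
\STATE $W_i^k\gets W_i^{k-1}+g_i^k$.
\ENDFOR
\ENDFOR
\STATE For all $i$, let $\oV_{i,h}(s)$ be $\frac1K\max_a\phi_i(s,a)^\top\Lambda_{i,h}^{-1/2}W_i^K+10\,G_{i,h}(s)$, clipped to $[0,H-h+1]$.
\STATE \textbf{return} $\pi_h=\frac1K\sum_k\mu_1^k\times\dots\times\mu_m^k$ and $\{\oV_{i,h}\}_i$.
\end{algorithmic}
\end{algorithm}

\paragraph{Main result}
The following theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}[Guarantee for \alg]\label{thm:upper}
Under Assumption~\ref{asp:complete}, with probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a Markov $\eps$-CCE. It always plays at most
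\[
\cO\big(m^2d^2H^6\,\kappa\,\iota^3/\eps^2\big)
\]
episodes, where $\kappa$ is defined in \eqref{eq:kappa} and $\iota=\cO(\log(2mdHB/(\eps\delta)))$.
\end{theorem}

The factor $\iota$ involves neither $S$ nor $A$. Since $\kappa\le dA$, the bound is smaller than that of \citet[Theorem~5]{wang2023} by a factor of at least $dA^4$ in every regime, up to logarithms. For a fixed number of players the saving is $d^2A^5$, again up to logarithms.

\paragraph{Overview of techniques}
At any \emph{fixed} state, Algorithm~\ref{alg:stage} has small regret except with exponentially small probability. The difficulty is that the policy at earlier steps is computed afterwards, and could steer the game towards the exceptional states. The factor $\log S$, and one of the factors $A$, in earlier work come from making the regret bound hold at all states. We allow exceptional states and show that they are hard to reach.

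Call $a\in\cA_i$ \emph{greedy at $s$} if $a=a_i^w(s)$ for some $w$. Call $(s,\ba)$ \emph{admissible} if at most one coordinate of $\ba$ is not greedy at $s$. Our policies, and all unilateral deviations from them, use only admissible pairs.

\begin{proposition}[A dominating distribution]\label{prop:dominate}
Under Assumption~\ref{asp:complete}, for each $h<H$ there is a distribution $\nu_{h+1}$ on $\cS$ such that $\P_h(\cdot|s,\ba)\le2d^m\,\nu_{h+1}(\cdot)$ for all admissible $(s,\ba)$.
\end{proposition}

The distribution $\nu_{h+1}$ does not depend on the data, and the algorithm does not need to know it. By Fubini's theorem, the exceptional states have exponentially small mass under it. In effect, $m\log d$ replaces $\log S$.

Three further choices give the factor $d^2$. First, a probe plays the most uncertain action, so $\tO(d)$ probes suffice for a cover however large $A$ is. Second, the weight $\omega$ bounds every estimate $g_i^k$, even though $\lambda$ is small enough to make the ridge bias harmless. Third, the regret under Gaussian perturbations is governed by the Gaussian width of the features at a state, which contributes $\min\{d,\log A\}$ to the sample size.

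\subsection{Decentralized execution}

Each player uses only the state and her own features, actions and rewards. Shared randomness selects the probe index $j$. It also selects the index $k$ whenever $\pi_h$ is executed, afresh at every step. The only communication takes place once per iteration, when each player announces the first step, if any, at which her test fails. The running time is polynomial in $m$, $d$, $H$, $A$, $1/\eps$ and $\iota$.

\section{Lower bound for learning Markov CCE}\label{sec:lower}

One factor of $d$ in Theorem~\ref{thm:upper} pays for a single backward pass. The other counts the restarts, and one might hope to remove it by reusing data. The next theorem shows that this is impossible.

\begin{theorem}[Quadratic lower bound]\label{thm:lower}
There are absolute constants $c_0,n_0>0$ such that the following holds for every even $n\ge n_0$ and every $0<\eps\le n^{-7}$. There is a family of Markov Games with $S=5n+3$ states, $H=\cO(\log n)$ steps, $m=\cO(\log(1/\eps))$ players and two actions per player, such that any online algorithm playing at most
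\[
c_0\,\frac{S^2}{\eps^2\log^2(1/\eps)}
\]
episodes fails to output a Markov $\eps$-CCE with probability more than $1/2$ on some game in the family. This holds even if the algorithm controls and observes all players.
\end{theorem}

These games satisfy Assumption~\ref{asp:complete} with $d=2S$. Hence no bound of the form $d^{2-\alpha}\,\mathrm{poly}(m,H,A,\log(S/\eps))/\eps^2$ with $\alpha>0$ is possible. On the same games, V-Learning finds a non-Markov CCE in $\tO(S/\eps^2)$ episodes, and the algorithm of \citet{li2022} finds a Markov CCE from $\tO(S/\eps^2)$ generative samples. The quadratic cost therefore comes from requiring both online access and a Markov output.

\paragraph{Overview of techniques}
The game hides $n$ safes behind $2n$ doors, and each episode starts by sending the players to a random door. Learning the combination of safe $j$ requires many visits, which require a key. Hints about a key for safe $j$ are given only to players who present the combination of safe $j-1$. Each door has its own keys, so each link of this chain costs about $n/\eps^2$ episodes.

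It remains to force every Markov CCE to open all the safes. Rare transitions let some players sense how the policy behaves at each safe. Their incentives lead them to unlock a safe that is often dialed wrongly. A Markov policy must behave in the same way on rare and frequent visits, so the mistake becomes costly. The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}

With decentralized linear function approximation, learning a Markov CCE online takes $\widetilde\Theta(d^2/\eps^2)$ episodes, up to factors polynomial in $m$, $H$ and $\log A$, for arbitrary state spaces. Three questions remain open: (1) the optimal powers of $m$ and $H$, which our lower bound does not address; (2) whether $d^2$ or $d^3$ is correct when $A$ is exponential in $d$; and (3) whether the lower bound persists when $\eps$ is not polynomially small in $1/S$.

\appendix

\section{Technical tools}

\subsection{Concentration}

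\begin{lemma}[Freedman's inequality; Lemma~9 of \citealp{agarwal2014}]\label{lem:freedman}
Let $X_1,\dots,X_n$ be martingale differences with $X_t\le b$, and fix $\eta\in(0,1/b]$ and $L>0$. With probability at least $1-e^{-L}$,
\[
\sum_tX_t\le\eta\sum_t\E[X_t^2\mid\text{past}]+L/\eta.
\]
\end{lemma}

We also use the standard fact that a subset of a Euclidean ball of radius $r$ in $\R^d$ contains a $\zeta$-net of size at most $(1+2r/\zeta)^d$.

\subsection{Gaussian smoothing}

Let $X\subset\R^d$ consist of at most $A$ vectors of norm at most $\rho$. With $Z\sim\mathcal N(0,I)$, define
\begin{equation}\label{eq:fF}
f(W)=\max_{x\in X}\ip xW,\qquad F(W)=\E f(W+\sigma Z),\qquad D(W,g)=F(W+g)-F(W)-\ip{\nabla F(W)}g.
\end{equation}
The function $F$ is smooth, convex and $\rho$-Lipschitz. In particular $0\le D(W,g)\le2\rho\|g\|$. Jensen's inequality gives $f\le F$. Differentiating the Gaussian convolution gives \citep[cf.][]{abernethy2014}
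\begin{equation}\label{eq:stein}
\nabla F(W)=\E\nabla f(W+\sigma Z)=\tfrac1\sigma\E[f(W+\sigma Z)Z],\qquad \nabla^2F(W)=\tfrac1\sigma\E[\nabla f(W+\sigma Z)Z^\top].
\end{equation}
Here $\nabla f$ is the maximizing element of $X$, which is unique almost everywhere.

\begin{lemma}\label{lem:smooth}
Suppose $\beta\ge\max\{1,\,2\log d,\,\min\{d,2\log A\}\}$. Then $F(0)\le\sigma\rho\sqrt\beta$. Moreover, if $g$ is a random vector with $\|g\|\le\sigma/\sqrt\beta$ and $\E gg^\top\preceq vI$, then $\E D(W,g)\le e\,v\rho\sqrt\beta/\sigma$ for every $W$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality and the bound on maxima of Gaussians give
\[
\E f(Z)\le\rho\sqrt{\min\{d,2\log A\}}\le\rho\sqrt\beta.
\]
This proves the first claim. By \eqref{eq:stein}, it also gives $\tr\nabla^2F(W)\le\E f(Z)/\sigma\le\rho\sqrt\beta/\sigma$.

Fix a unit vector $z$ and put $\psi(t)=F(W+tz)$. Integrating out the part of $Z$ orthogonal to $z$ shows that $\psi$ is the convolution of a convex $\rho$-Lipschitz function $q$ with the $\mathcal N(0,\sigma^2)$ density $p$. Thus $\psi''(t)=\int p(u-t)\,q''(du)$, where $q''$ is a nonnegative measure of mass at most $2\rho$.

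Let $0\le t\le\sigma/\sqrt\beta$. If $u\le\sigma\sqrt\beta$, then $p(u-t)\le e^{ut/\sigma^2}p(u)\le e\,p(u)$. Otherwise $u-t\ge\sigma(\sqrt\beta-1/\sqrt\beta)\ge0$, and so $p(u-t)\le e^{1-\beta/2}/(\sigma\sqrt{2\pi})\le e/(2\sigma d)$. Hence $\psi''(t)\le e\,\psi''(0)+e\rho/(\sigma d)$. Taylor's formula in the direction of $g$ now yields
\[
D(W,g)\le\frac e2\Big(g^\top\nabla^2F(W)g+\frac{\rho\|g\|^2}{\sigma d}\Big).
\]
Since $\nabla^2F(W)\succeq0$, the expectation of the right side is at most $\frac e2\,v\rho(\sqrt\beta+1)/\sigma$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

Each iteration that does not return adds one probe. So there are at most $T:=mHJ$ iterations.

\subsection{Proof of Proposition~\ref{prop:dominate}}

Fix $h<H$. Apply Assumption~\ref{asp:complete} with $V=\mathbf 1_E$ and with $V=0$, and subtract. This shows that $\P_h(E|s,a,\ba_{-i}^\bw(s))$ is linear in $\phi_i(s,a)$ for every measurable $E\subseteq\cS$. Consequently, for all $i$ and $\bw$,
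\begin{equation}\label{eq:transfer}
\phi_i(s,a)=\sum_kc_k\phi_i(s^k,a^k)\quad\Longrightarrow\quad
\P_h\big(\cdot|s,a,\ba^\bw_{-i}(s)\big)=\sum_kc_k\,\P_h\big(\cdot|s^k,a^k,\ba^\bw_{-i}(s^k)\big).
\end{equation}

Each vertex of the convex hull of $\{\phi_i(s,a)\}_{a}$ is the unique maximizer of some linear function, so it is the feature of a greedy action. Thus every $\phi_i(s,a)$ is a convex combination of features of actions greedy at $s$. By \eqref{eq:transfer}, it suffices to treat joint actions whose coordinates are all greedy, that is, $\ba=\ba^\bw(s)$.

Any bounded subset of $\R^d$ has at most $d$ elements that represent every other element with coefficients in $[-2,2]$. To see this, choose from the set a basis of its span whose absolute determinant is at least half the supremum, and apply Cramer's rule. For a finite set the supremum is attained, and the coefficients lie in $[-1,1]$.

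Apply this fact to $\{\phi_1(s,a):s\in\cS,\ a\text{ greedy at }s\}$. We obtain at most $d$ pairs $(s^k,a^k)$, which do not depend on $\bw$. By \eqref{eq:transfer},
\[
\P_h\big(\cdot|s,\ba^\bw(s)\big)\le2\sum_k\P_h\big(\cdot|s^k,a^k,\ba_{-1}^\bw(s^k)\big).
\]
For each $k$ and each $i\ge2$, apply the fact again to the features of the finitely many actions of player $i$ that are greedy at $s^k$. This gives a set $\mathcal D_{k,i}$ of at most $d$ greedy actions. Now expand coordinates $2,\dots,m$ one at a time at the state $s^k$. Every joint action that occurs has only greedy coordinates, so \eqref{eq:transfer} applies each time. We get
\[
\P_h\big(\cdot|s,\ba^\bw(s)\big)\le2\sum_k\ \sum_{\mathbf b\in\mathcal D_{k,2}\times\dots\times\mathcal D_{k,m}}\P_h(\cdot|s^k,a^k,\mathbf b).
\]
The right side has at most $d^m$ terms, none depending on $(s,\bw)$. Let $\nu_{h+1}$ be their average. \qed

\subsection{Properties of the covers}

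For a pair $(i,h)$, let $M_j=\E[xx^\top]$ under its $j$-th probe. Let $M_{i,h}=\sum_jM_j$, where the sum runs over the current cover.

\begin{lemma}\label{lem:cover}
With probability at least $1-\delta/2$, the following statements hold.
\begin{enumerate}[label=(\alph*),topsep=0pt,itemsep=0pt]
\item At the start of every iteration, for all $(i,h)$,
\begin{equation}\label{eq:cover}
M_{i,h}\preceq4\Lambda_{i,h}\qquad\text{and}\qquad\sup_{\theta\in\Theta_i}\big\|(M_{i,h}-\Lambda_{i,h})\theta\big\|_{\Lambda_{i,h}^{-1}}\le\frac{2H}R.
\end{equation}
\item The algorithm does not abort, and its output satisfies $\E_\pi\min\{R,\rho_{i,h}(s_h)\}\le3$ for all $(i,h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\zeta=1/(20JBR^2)$. Fix $\zeta$-nets inside the ball of radius $\lambda^{-1/2}$ and inside each $\Theta_i$. We will apply Lemma~\ref{lem:freedman} at most $e^{\cO(d\iota)}$ times. So a common value $L=\cO(d\iota)$ makes the total failure probability at most $\delta/2$. For large $c$ we have $N\ge64R^2L$.

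(a) Fix $(i,h)$ and a cover size $0\le n\le J$. Let $x_{j,1},\dots,x_{j,N}$ be the samples drawn in Line~\ref{line:cov} for probe $j$. Let $\Lambda_j$ be the matrix after that update, with $\Lambda_0=\lambda I$. For net points $u$ and $\theta$, define
\[
I_j=\mathbf 1\{\text{probe $j$ is created and }\|u\|_{\Lambda_{j-1}}\le2\}.
\]
Both $I_j$ and $M_j$ are determined before the $x_{j,l}$ are drawn. By \eqref{eq:probe}, $I_j|u^\top x_{j,l}|\le2R$ and $|x_{j,l}^\top\theta|\le H$. Apply Lemma~\ref{lem:freedman} to $\E[Y\mid\text{past}]-Y$, summed over $j\le n$ and $l\le N$, for two choices of $Y$:
\begin{itemize}[leftmargin=1.5em,topsep=0pt,itemsep=0pt]
\item $Y=I_j(u^\top x_{j,l})^2$, with $\eta=1/(8R^2)$. Its conditional variance is at most $4R^2I_j\,u^\top M_ju$.
\item $Y=I_j(u^\top x_{j,l})(x_{j,l}^\top\theta)$, with $\eta=1/(16RH)$. Its conditional variance is at most $H^2I_j\,u^\top M_ju$.
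\end{itemize}
Suppose the cover reaches size $n$. Write $\Lambda=\Lambda_n$, $M=\sum_{j\le n}M_j$ and $\Delta=M-\Lambda+\lambda I$. If $\|u\|_\Lambda\le2$, then $I_1=\dots=I_n=1$, and the two inequalities give
\begin{equation}\label{eq:net}
\|u\|_M^2\le2\|u\|_\Lambda^2+\frac14,\qquad u^\top\Delta\theta\le\frac HR\Big(\frac{\|u\|_M^2}{16}+\frac14\Big).
\end{equation}

Now take any $v$ with $\|v\|_\Lambda\le1$ and any $\theta'\in\Theta_i$. Then $\|v\|\le\lambda^{-1/2}$. Let $u$ and $\theta$ be the nearest net points. The matrices $M$ and $\Delta$ have operator norm at most $J$, and $\Lambda$ has operator norm at most $2J$. So $\|u-v\|_\Lambda$ and $\|u-v\|_M$ are at most $0.1$. By \eqref{eq:net}, $\|u\|_M^2\le3$, and therefore $\|v\|_M\le2$. This proves $M\preceq4\Lambda$. Next, since $B\le\lambda^{-1/2}=BR/H$,
\[
v^\top\Delta\theta'\le\frac HR\Big(\frac3{16}+\frac14\Big)+\zeta J(B+\lambda^{-1/2})\le\frac HR.
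\]
Thus $\|\Delta\theta'\|_{\Lambda^{-1}}\le H/R$. Adding $\|\lambda\theta'\|_{\Lambda^{-1}}\le\sqrt\lambda B=H/R$ proves \eqref{eq:cover}.

(b) Let $\widehat u$ be the average of $N$ independent copies of a variable in $[0,R^2]$ with mean $\bar u$. Lemma~\ref{lem:freedman} with $\eta=1/(2R^2)$, applied with both signs, gives $|\widehat u-\bar u|\le\bar u/2+1/32$. We use this, conditionally on the past, for each test in Line~\ref{line:test}. We also use it for each quantity $\tr(\Lambda_{j-1}^{-1}(\Lambda_j-\Lambda_{j-1}))$. By \eqref{eq:probe}, this trace is a fresh average of the same variable as in the test that created probe $j$.

If a test passes, then $\bar u\le9$, and Jensen's inequality gives the stated bound. If it fails, then $\bar u>2.6$, so the trace exceeds $1$. As $\det(I+Q)\ge1+\tr Q$ for $Q\succeq0$, we get $\det\Lambda_j\ge2\det\Lambda_{j-1}$. Also $\tr\Lambda_J\le d\lambda+J$. An abort would therefore imply $2^J\le(1+J/(d\lambda))^d$. But $z=J/d\ge4\log_2(1+1/\lambda)\ge4$ satisfies
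\[
\log_2(1+z/\lambda)\le\log_2z+\log_2(1+1/\lambda)\le z/2+z/4<z,
\]
which rules this out.
\end{proof}

\subsection{Regret at a fixed state}

In this subsection and the next, we fix one call of $\textsc{Stage}_h$. We condition on the history before the call and assume that \eqref{eq:cover} holds. When the player $i$ is fixed, we drop the indices $i$ and $h$.

By Assumption~\ref{asp:complete}, there is a vector $\theta^k\in\Theta_i$, determined before round $k$, such that
\[
\E_{\ba_{-i}\sim\mu_{-i}^k(\cdot|s)}[r_{i,h}+\P_h\oV_{i,h+1}](s,a,\ba_{-i})=\phi_i(s,a)^\top\theta^k\quad\text{for all }(s,a).
\]
Let $\Phi=(\phi_a)_{a\in\cA_i}$ be any list of vectors in the unit ball. Define $f$ and $F$ by \eqref{eq:fF} with $X=\{\Lambda^{-1/2}\phi_a\}_a$, and let $\rho=\max_{x\in X}\|x\|$. Set
\[
U=\frac{f(W^K)}K,\qquad Q^\dagger=f\Big(\frac1K\sum_k\Lambda^{1/2}\theta^k\Big),\qquad Q^\pi=\frac1K\sum_k\ip{\nabla F(W^{k-1})}{\Lambda^{1/2}\theta^k}.
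\]
When $\Phi=\phi_i(s,\cdot)$, we write these as $U_i(s)$, $Q_i^\dagger(s)$ and $Q_i^\pi(s)$. In that case \eqref{eq:stein} gives $\nabla F(W^{k-1})=\Lambda^{-1/2}\E_{a\sim\mu_i^k(\cdot|s)}\phi_i(s,a)$. Hence
\begin{equation}\label{eq:meaning}
\begin{aligned}
Q_i^\dagger(s)&=\max_a\ \E_{\ba_{-i}\sim\pi_{-i,h}(\cdot|s)}[r_{i,h}+\P_h\oV_{i,h+1}](s,a,\ba_{-i}),\\
Q_i^\pi(s)&=\E_{\ba\sim\pi_h(\cdot|s)}[r_{i,h}+\P_h\oV_{i,h+1}](s,\ba).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:state}
For each fixed $i$ and $\Phi$, with probability at least $1-e^{-\beta/2}$,
\[
Q^\dagger\le U+10H\rho/R\qquad\text{and}\qquad U\le Q^\pi+31H\rho/R.
\]
\end{lemma}

\begin{proof}
We may assume $\rho>0$. Put $b=H\rho/R$, so that $Kb=\rho JHR\beta$. Each term in \eqref{eq:kappa} is at least $\min\{d,\log_2A\}$. Therefore $\beta$ satisfies the hypothesis of Lemma~\ref{lem:smooth}, and $\min\{A,5^d\}\le e^{2\kappa}$.

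Let $\E_k$ denote expectation given the history before round $k$. We have $0\le y\le H$, and $\E_k[\omega y\mid j,s_h]=x^\top\theta^k$. Also, $\Lambda\succeq\Gamma$ for every probe $(\pi,\Gamma)$ in the cover. Together with \eqref{eq:probe} and \eqref{eq:cover}, these facts give $\E_kg^k=\Lambda^{-1/2}M\theta^k$ and
\begin{equation}\label{eq:moments}
\|g^k\|\le JHR=\frac\sigma{\sqrt\beta},\qquad \E_k[g^k(g^k)^\top]\preceq4JH^2I,\qquad \big\|\E_kg^k-\Lambda^{1/2}\theta^k\big\|\le\frac{2H}R.
\end{equation}

\emph{Noise.} Let $\xi^k=g^k-\E_kg^k$, and let $z^k$ be any predictable sequence with $\|z^k\|\le\rho$. Then $\ip{z^k}{\xi^k}$ has magnitude at most $2\rho JHR$ and conditional variance at most $4JH^2\rho^2$. Lemma~\ref{lem:freedman} with $\eta=1/(2\rho JHR)$ gives $|\sum_k\ip{z^k}{\xi^k}|\le4Kb$, except with probability $2e^{-\beta}$.

We apply this first to $z^k=\nabla F(W^{k-1})$. We then apply it to constant sequences ranging over $X$, or over $\rho$ times a $\frac12$-net of the unit sphere, whichever set is smaller. Passing from the net to the sphere costs a factor $2$. Except with probability $2(1+e^{2\kappa})e^{-\beta}$, we obtain
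\begin{equation}\label{eq:noise}
\Big|\sum_k\ip{\nabla F(W^{k-1})}{\xi^k}\Big|\le4Kb,\qquad\max_{x\in X}\Big|\sum_k\ip x{\xi^k}\Big|\le8Kb.
\end{equation}
The second inequality and the last bound in \eqref{eq:moments} give $Q^\dagger\le U+10b$.

\emph{Stability.} Let $D_k=D(W^{k-1},g^k)\in[0,2\rho JHR]$. Lemma~\ref{lem:smooth} and \eqref{eq:moments} give $F(0)\le Kb$ and $\E_kD_k\le4eb\le11b$. Apply Lemma~\ref{lem:freedman} to $D_k-\E_kD_k$ with the same $\eta$. Except with probability $e^{-\beta}$, we get $\sum_kD_k\le2\sum_k\E_kD_k+2Kb\le24Kb$. Telescoping now yields
\[
KU\le F(W^K)=F(0)+\sum_k\ip{\nabla F(W^{k-1})}{g^k}+\sum_kD_k\le\sum_k\ip{\nabla F(W^{k-1})}{g^k}+25Kb.
\]
By \eqref{eq:moments} and \eqref{eq:noise}, the last sum is at most $KQ^\pi+6Kb$. The total failure probability is $(3+2e^{2\kappa})e^{-\beta}$, which is at most $e^{-\beta/2}$ for large $c$.
\end{proof}

\subsection{Bad states are hard to reach}

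Call a state $s$ \emph{good} if, for every player $i$,
\begin{equation}\label{eq:good}
Q_i^\dagger(s)\le U_i(s)+10\,G_{i,h}(s)\qquad\text{and}\qquad U_i(s)\le Q_i^\pi(s)+31\,G_{i,h}(s).
\end{equation}
Let $\cB_h$ be the set of the remaining, \emph{bad}, states.

\begin{lemma}\label{lem:bad}
With probability at least $1-\delta/(2TH)$, the following holds. If $h=1$, then $s_1\notin\cB_1$. If $h\ge2$, then $\P_{h-1}(\cB_h|s,\ba)\le1/R$ for all admissible $(s,\ba)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:state}, each fixed state is bad with probability at most $me^{-\beta/2}$. By \eqref{eq:kappa}, one of the following three cases applies. In each case, the stated failure probability is at most $\delta/(2TH)$ once $c$ is large.

\emph{Case $\kappa\ge m$.} Take $\nu_h$ from Proposition~\ref{prop:dominate}, and let $\nu_1$ be the point mass at $s_1$. Since $\nu_h$ is not random, Fubini's theorem gives $\E\,\nu_h(\cB_h)\le me^{-\beta/2}$. By Markov's inequality, $\nu_h(\cB_h)\le1/(2d^mR)$ except with probability $2d^mRm\,e^{-\beta/2}$. The claim then follows from Proposition~\ref{prop:dominate}.

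\emph{Case $\kappa=\log_2(SA)$.} The set $\cB_h$ is empty except with probability $Sme^{-\beta/2}$.

\emph{Case $\kappa=dA$.} Here we cover the feature lists, as \citet{wang2023} do. Suppose two lists satisfy $\max_a\|\phi_a-\phi_a'\|\le\zeta$, and put $\zeta'=\zeta/\sqrt\lambda$. Then $|\rho-\rho'|\le\zeta'$, and $|f(W)-f'(W)|\le\zeta'\|W\|$, where primes refer to the second list. By \eqref{eq:stein},
\[
\|\nabla F(W)-\nabla F'(W)\|\le\zeta'\big(\sqrt d\,\|W\|/\sigma+d\big).
\]
We always have $\|W^k\|\le KJHR$ and $\|\Lambda^{1/2}\theta^k\|\le\sqrt{2J}B$. So for some $\zeta=1/\mathrm{poly}(d,H,B,R,K)$, each of $\rho$, $U$, $Q^\dagger$ and $Q^\pi$ differs between the two lists by at most $H/R\le1/2$. The extra term $H/R$ in $G_{i,h}$ absorbs these differences. Hence the conclusion of Lemma~\ref{lem:state} on a $\zeta$-net of lists implies \eqref{eq:good} at every state. Thus $\cB_h$ is empty except with probability $m(3/\zeta)^{dA}e^{-\beta/2}$, where $\log(3/\zeta)=\cO(\iota+\log c)$.
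\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

There are at most $TH$ calls of \textsc{Stage}. So with probability at least $1-\delta$, the conclusions of Lemma~\ref{lem:cover} hold, and that of Lemma~\ref{lem:bad} holds for every call. Work on this event and consider the last iteration.

By \eqref{eq:meaning}, $Q_i^\dagger(s)$ and $Q_i^\pi(s)$ lie in $[0,H-h+1]$. Recall that $\oV_{i,h}$ is $U_i+10G_{i,h}$ clipped to this interval. Therefore \eqref{eq:good} gives, for every $s$,
\begin{equation}\label{eq:sandwich}
Q_i^\dagger(s)-H\,\mathbf 1\{s\in\cB_h\}\ \le\ \oV_{i,h}(s)\ \le\ Q_i^\pi(s)+\frac{41H}R\big(1+\min\{R,\rho_{i,h}(s)\}\big)+H\,\mathbf 1\{s\in\cB_h\}.
\end{equation}
The upper bound is trivial when $\rho_{i,h}(s)>R$, because $\oV_{i,h}\le H$.

Under $\pi$, and under any unilateral deviation from $\pi$, every pair $(s_h,\ba_h)$ is admissible. By Lemma~\ref{lem:bad}, $s_h\in\cB_h$ then has probability at most $1/R$. Telescope the left inequality in \eqref{eq:sandwich} along $(\pi_i',\pi_{-i})$, and the right inequality along $\pi$. Using Lemma~\ref{lem:cover}(b), we obtain
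\[
V_i^{\pi_i',\pi_{-i}}\le\oV_{i,1}(s_1)+\frac{H^2}R,\qquad\oV_{i,1}(s_1)\le V_i^\pi+\frac{(41\cdot4+1)H^2}R.
\]
So no deviation gains more than $166H^2/R\le\eps$.

The algorithm plays at most $T(mHK+2N)$ episodes. Since $J=\cO(d\iota)$ and $N=\cO(K)$, this is $\cO(m^2H^2J^2R^2\beta)=\cO(m^2d^2H^6\kappa\iota^3/\eps^2)$. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

The notation of this appendix is independent of \eqref{eq:params}. We describe games with rewards in $[-1,1]$. Replacing every reward $r$ by $(1+r)/2$ halves all deviation gains, so we study $\eps_0$-CCEs with $\eps_0=2\eps$. Set
\[
\ell=\lceil20\log(1/\eps)\rceil,\quad\gamma=32\ell\eps_0,\quad p=\frac1{20n^2},\quad q=\frac1{20n},\quad D=\lceil\log_2n\rceil,\quad H=2D+5.
\]
We write $o(1)$ for quantities that tend to zero as $n\to\infty$, uniformly over $\eps\le n^{-7}$. In particular $\gamma$, $n^6\eps_0$ and $n^3\ell^3\eps_0$ are $o(1)$. We assume throughout that $n$ is large.

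\subsection{The hard games}

\paragraph{Players}
There are $\ell$ \emph{dialers}, $\ell$ \emph{readers}, two \emph{teams} of $\ell$ key holders (numbered $0$ and $1$), a \emph{pointer} and an \emph{inspector}. Thus $m=4\ell+2$. Every player has the actions $\pm1$, so each group of $\ell$ players plays a string in $\{\pm1\}^\ell$.

\paragraph{Secrets}
A game is specified by \emph{combinations} $b_1,\dots,b_n$ and \emph{keys} $k_{y,j}$ for $y\in[2n]$ and $j\in[n]$. These are strings in $\{\pm1\}^\ell$, and we call all of them \emph{secrets}. We also set $b_0=(1,\dots,1)$. A \emph{hint} of a secret $\chi$ is a fresh random string in $\{\pm1\}^\ell$ with independent coordinates and mean $\gamma\chi$.

\paragraph{Dynamics}
The states are $s_1$, a sink, doors $y\in[2n]$, counters $\mathsf P_1,\dots,\mathsf P_n$ and $\mathsf I_1,\dots,\mathsf I_n$, and safes $\mathsf Z_0,\dots,\mathsf Z_n$. Unless a rule below applies, the state stays the same and rewards are zero.
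\begin{itemize}[leftmargin=1.5em,topsep=0pt,itemsep=2pt]
\item \emph{Step $1$.} The game moves to a uniformly random door.

\item \emph{Step $2$, at a door $y$ of parity $e\in\{0,1\}$.} Let the readers play $u$ and team $e$ play $v$.

If $u=b_{j-1}$ for some $j\in[n]$, take the smallest such $j$, draw a hint $\zeta$ of $k_{y,j}$, and pay $v_l\zeta_l$ to each member $l$ of team $e$.

The next state is $\mathsf P_{n-e}$ with probability $p(2+\frac1\ell\sum_lu_l)\in[p,3p]$. If $v=k_{y,j}$ for some $j$, the next state is $\mathsf I_j$ with probability $1/2$, for the largest such $j$. All remaining probability goes to the sink.

\item \emph{Step $2+i$ for $i\in[D]$, at $\mathsf P_t$.} If the pointer plays $+1$ and $t>2^i$, the game moves to $\mathsf P_{t-2^i}$.

\item \emph{Step $D+3$, at $\mathsf P_t$.} The pointer receives $-qt^2/(2n^2)$. The game moves to $\mathsf I_n$ with probability $qt/n$, and to $\mathsf Z_{t-1}$ otherwise. We say that the pointer \emph{selects} $t$.

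\item \emph{Step $D+3+i$ for $i\in[D]$, at $\mathsf I_j$.} If the inspector plays $+1$ and $j>2^{i-1}$, the game moves to $\mathsf I_{j-2^{i-1}}$.

\item \emph{Step $2D+4$, at $\mathsf I_j$.} The pointer receives $j/n$, and the game moves to $\mathsf Z_j$. We say that the inspector \emph{selects} $j$.

\item \emph{Step $H$, at $\mathsf Z_j$ with $j\ge1$.} Let the dialers play $x$. Draw a hint $\zeta$ of $b_j$, and pay $x_l\zeta_l$ to each dialer $l$. If $x=b_j$, each reader $l$ receives $x_l$. Otherwise the safe is \emph{misdialed}, and the inspector receives $1-\frac j{2n}$.

\item \emph{Step $H$, at $\mathsf Z_0$.} Every reader receives $1$.
\end{itemize}
By binary expansion, the pointer can select any $t\in[n]$ of parity $e$ from $\mathsf P_{n-e}$. Likewise, the inspector can select any index in $[j]$ from $\mathsf I_j$. No other selections are possible.

\subsection{Every Markov CCE opens the last safe}

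\begin{lemma}\label{lem:forced}
Suppose $b_0,\dots,b_n$ are distinct, and let $\pi$ be a Markov $\eps_0$-CCE. Then the dialers play $b_n$ with probability more than $1/3$ under $\pi_H(\cdot|\mathsf Z_n)$.
\end{lemma}

\begin{proof}
For $j\in[n]$, let $g_j$ be the probability of $x=b_j$ under $\pi_H(\cdot|\mathsf Z_j)$, and put $g_0=1$. Since $\pi$ is Markov, $g_j$ does not depend on how the safe was reached. Suppose for a contradiction that $g_n\le1/3$.

The inspector's mean reward at safe $j\ge1$ is $I_j=(1-g_j)(1-\frac j{2n})$. Let $I^*=\max_jI_j\ge I_n\ge1/3$. Let $j_-$ and $j_+$ be the smallest and largest elements of $\mathcal J=\{j:I_j\ge I^*-\frac1{4n}\}$. For $1\le j<j_+$ we have $I_j\le I_{j_+}+\frac1{4n}\le1-\frac j{2n}-\frac1{4n}$. Therefore
\begin{equation}\label{eq:frontier}
g_j\ge\frac1{4n}\quad\text{for }0\le j<j_+,\qquad\text{and}\qquad I_{j_-}\ge\frac14.
\end{equation}

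\emph{The inspector.} The state at step $D+4$ is $\mathsf I_n$ with probability at least $pq/n$. Let $\hat\jmath$ be the index then selected under $\pi$. Its law does not depend on the earlier history. Consider the deviation that always selects the best available safe. It loses nothing from any starting counter, so it gains at least $\frac{pq}n\cdot\frac1{4n}\Pr(\hat\jmath\notin\mathcal J)$. Hence $\Pr(\hat\jmath\notin\mathcal J)=\cO(n^5\eps_0)$, and $\tau:=\E\hat\jmath$ lies in $[j_--o(1),\,j_++o(1)]$.

Let $t$ be an integer nearest to $\tau$, and let $e$ be its parity. Then $j_-\le t\le j_+$.

\emph{The pointer.} Selecting $t'$ gives her the expected reward
\[
-\frac{q\,t'^2}{2n^2}+\frac{qt'}n\cdot\frac\tau n=\frac q{2n^2}\big(\tau^2-(t'-\tau)^2\big).
\]
Since $|t-\tau|\le1/2$, the index $t$ beats every other index of parity $e$ by at least $q/n^2$. The state at step $3$ is $\mathsf P_{n-e}$ with probability at least $p/2$. Consider the deviation that selects optimally for both parities. It shows that, from $\mathsf P_{n-e}$, the policy $\pi$ selects $t$ except with probability $2n^2\eps_0/(pq)\le q$.

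\emph{The readers.} For $e'\in\{0,1\}$, let $R_{e',l}$ be the expected reward of reader $l$ from $\mathsf P_{n-e'}$ at step $3$. From $\mathsf P_{n-e}$, the game reaches $\mathsf Z_{t-1}$ with probability at least $1-2q$. Her mean reward there is $g_{t-1}b_{t-1,l}$. By \eqref{eq:frontier},
\[
b_{t-1,l}\,R_{e,l}\ge\frac{1-2q}{4n}-2q\ge\frac1{8n}.
\]
Given the joint action at a door of parity $e'$, her expected total reward is $\frac p\ell R_{e',l}\,u_l$ plus a term that does not involve her action. So playing the sign of $R_{e',l}$ loses nothing at any door. Write $\Pr_e$ for probability under $\pi$ given that the door has parity $e$. The deviation gains at least $\frac12\cdot\frac{2p}\ell\cdot\frac1{8n}\Pr_e(u_l\ne b_{t-1,l})$. Summing over $l$ gives
\[
\eta:={\Pr}_e(u\ne b_{t-1})\le8n\ell^2\eps_0/p,\qquad\text{so that}\qquad\ell\eta=o(1).
\]

\emph{The key holders.} Member $l$ of team $e$ is paid only at doors of parity $e$. Let her play the $l$-th coordinate of $k_{y,t}$ at each such door $y$. When $u=b_{t-1}$, this gains $2\gamma$ if $v_l\ne k_{y,t,l}$, and nothing otherwise. When $u\ne b_{t-1}$, it loses at most $2\gamma$. Hence
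\[
\gamma\big({\Pr}_e(u=b_{t-1},\,v_l\ne k_{y,t,l})-\eta\big)\le\eps_0.
\]
Summing over $l$ gives $\Pr_e(v\ne k_{y,t})\le\eta+\ell(\eta+\eps_0/\gamma)\le1/2$.

\emph{The contradiction.} It follows that, with probability at least $\frac12\cdot\frac12\cdot\frac12$, the game moves from the door to some $\mathsf I_j$ with $j\ge t\ge j_-$. The inspector's rewards are nonnegative. By \eqref{eq:frontier}, selecting $j_-$ whenever possible earns her at least $1/32$. So under $\pi$, a safe is misdialed with probability at least $1/32-\eps_0$.

On the other hand, let dialer $l$ play $b_{j,l}$ at each safe $j\ge1$. She gains $2\gamma$ times the probability that such a safe is reached and $x_l\ne b_{j,l}$. Summing over $l$, a safe is misdialed with probability at most $\ell\eps_0/(2\gamma)=1/64$. This is a contradiction.
\end{proof}

\subsection{The last combination takes long to learn}

Put $N_0=\lfloor1/(8\gamma^2)\rfloor$, $W_0=\lfloor nN_0/3\rfloor$ and $T_0=nW_0$.

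\begin{lemma}\label{lem:slow}
Draw all secrets independently and uniformly. Let an algorithm play fewer than $T_0$ episodes and then output a string. This string equals $b_n$ with probability at most $1/10$.
\end{lemma}

\begin{proof}
We may assume that exactly $T_0-1$ episodes are played. The \emph{guesses} of an episode are the strings $u$ and $v$ played at the door, and the string $x$ played at the safe if one is reached. The output counts as the only guess of episode $T_0$. A secret is \emph{hit} when a guess equals it. Consider the following three events.
\begin{enumerate}[label=(E\arabic*),topsep=0pt,itemsep=0pt]
\item No secret is hit before more than $N_0$ hints of it have been drawn.
\item At most $N_0$ episodes visit a state $\mathsf P_t$.
\item No door is visited more than $N_0$ times in any $W_0$ consecutive episodes.
\end{enumerate}

\emph{Probability of the events.} Fix a secret $\chi$, and generate its sequence of hints in advance. The game uses $\chi$ only to draw hints and to test whether a guess equals $\chi$. Run a simulation with the same randomness in which all these tests fail, and stop it when hint $N_0+1$ of $\chi$ is needed. If (E1) fails for $\chi$, then the simulation agrees with the real run up to and including the first guess equal to $\chi$. The simulation makes at most $3T_0$ guesses, and they depend on $\chi$ only through its first $N_0$ hints.

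The KL divergence between signs with means $\gamma$ and $-\gamma$ is $\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2$. By Pinsker's inequality, the laws of $N_0$ samples are at total variation distance at most $\sqrt{2N_0\gamma^2}\le1/2$. So one coordinate of $\chi$ can be guessed from the hints with probability at most $3/4$. The coordinates and their hints are independent, so the best guess of $\chi$ is made coordinatewise and succeeds with probability at most $(3/4)^\ell\le\eps^5$. There are at most $3n^2$ secrets, and $T_0\le n^2/\eps^2$. Thus (E1) fails with probability at most $9n^2T_0\eps^5=o(1)$.

The expected number of episodes in (E2) is at most $3pT_0\le N_0/20$. By Markov's inequality, (E2) fails with probability at most $1/20$. Each count in (E3) is binomial with mean at most $N_0/6$. By the Chernoff bound it exceeds $N_0$ with probability at most $(e/6)^{N_0}\le2^{-N_0}$. So (E3) fails with probability at most $2nT_02^{-N_0}=o(1)$. All three events therefore hold with probability at least $9/10$.

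\emph{Progress is slow on these events.} Put $\tau_0=1$. For $j\in[n]$, let $\tau_j$ be the first episode in which some $b_{j'}$ with $j'\ge j$ is hit, and let $\tau_j=\infty$ if there is none. We claim that $\tau_j\ge\tau_{j-1}+W_0$.

Suppose $\tau_j<\infty$, and let $b_{j'}$ be the combination hit in that episode. By (E1), the safe $\mathsf Z_{j'}$ has already been reached more than $N_0$ times. By (E2), one of these episodes avoided the states $\mathsf P_t$. That episode must have hit a key $k_{y,j''}$ with $j''\ge j'$. By (E1) again, more than $N_0$ hints of this key had been drawn before. Each was drawn at door $y$, in an episode with $u=b_{j''-1}$. Since $j''-1\ge j-1$, all these episodes lie in $[\tau_{j-1},\tau_j]$. By (E3), this interval contains more than $W_0$ episodes, which proves the claim.

It follows that $\tau_n\ge1+nW_0>T_0$. In particular, the output is not $b_n$.
\end{proof}

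\subsection{Proof of Theorem~\ref{thm:lower}}

Draw the secrets uniformly. Suppose an algorithm plays fewer than $T_0$ episodes and outputs a Markov policy $\pi$. Let $g_n$ be the probability that the dialers play $b_n$ under $\pi_H(\cdot|\mathsf Z_n)$. Applying Lemma~\ref{lem:slow} to a sample from this distribution gives $\E g_n\le1/10$. Hence $\Pr(g_n>1/3)\le3/10$.

The strings $b_0,\dots,b_n$ are distinct except with probability $(n+1)^22^{-\ell}=o(1)$. By Lemma~\ref{lem:forced}, $\pi$ is an $\eps_0$-CCE with probability at most $3/10+o(1)<1/2$. The same bound then holds for some fixed choice of the secrets. Finally,
\[
T_0=\Omega\big(n^2/\gamma^2\big)=\Omega\Big(\frac{S^2}{\eps^2\log^2(1/\eps)}\Big),
\]
which completes the proof. \qed

\begin{remark}[Deterministic rewards]
The rewards can be made deterministic, as in the model of \citet{wang2023}, at a logarithmic cost. Insert one extra step after the door and one after the safe, in which actions have no effect. During that step only, the state also stores a uniformly random $l\in[\ell]$ and the random reward $v_l\zeta_l$ or $x_l\zeta_l$, if any. Only member $l$ of the group concerned is paid. This divides the values of the key holders and dialers by $\ell$, and multiplies the number of states by $\cO(\ell)$. Episodes of the new game can be simulated from those of the old one, and a Markov $(\eps/\ell)$-CCE of the new game gives a Markov $\eps$-CCE of the old one.
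\end{remark}

\end{document}
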